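# A Square-Root Law for Top-$k$ Identification from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy pairwise comparisons are needed to find the top $k$ of $n$ items with error probability $\delta$, and which pairs should be compared. In a latent-utility model the answer as $\delta\to0$ is $T(\theta)\log(1/\delta)$, where $T(\theta)$ is defined by a max–min allocation problem that existing methods treat numerically. We evaluate this problem. For Gaussian comparisons the optimal allocation is unique, uses every pair, and is the matrix square root of a graph Laplacian. No experiment built from other contrasts of the same norm improves on its cost $G(\theta)$. For the Bradley–Terry model we prove that $T(\theta)=4G(\theta)+\Theta(\Lambda(\theta))$ for every $n$, $k$ and $\theta\in\mathbb R^n$. The implied constants are universal, and $\Lambda(\theta)$ is an explicit sum between $\log n$ and $4n$. In particular, the optimal coefficient of $\log(1/\delta)$ can be of order $\log n$ and is never of smaller order, whereas earlier explicit guarantees are at least linear in $n$. We also give a strategy that attains $T(\theta)$ with no bound on the utilities.

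## 1 Introduction

Pairwise votes are a common way to assess items that are hard to score directly. Suppose the operator of a leaderboard such as Arena (Chiang et al., 2024) wants to announce its ten best language models at a stated confidence level. The operator needs to know how many votes this will take and which pairs to show to voters. A sports league faces the same two questions, and may also ask whether score margins or team matches would settle the matter sooner.

Goldberger and Rudi (2026) reduce both questions to one optimization problem. In their model the items have latent utilities $\theta$ in a bounded set, and the law of a comparison depends on the difference of two utilities. They show that the least expected number of comparisons is asymptotic to $T(\theta)\log(1/\delta)$. Here $1/T(\theta)$ is the value of a game between a designer, who allocates comparisons, and an adversary, who proposes utilities with a different top-$k$ set. Their algorithm learns an equilibrium of this *oracle problem* online.

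This leaves open what the equilibrium is. The explicit bounds we know of give the order of $T$ only when the utilities lie in a fixed range. They do not give its leading constant or describe the optimal allocation. Once the range may grow with $n$, as it does for equally spaced utilities, we will see that they do not give the order either.

**Contributions.** Our main result, Theorem 4.3, evaluates the oracle problem on every Bradley–Terry instance:
$$T(\theta)=4\max_q\Big(\operatorname{tr}\sqrt{Q_q}\Big)^2+\Theta\big(\Lambda(\theta)\big).$$
Here $q$ is a distribution on the pairs that straddle the top-$k$ cut, and $Q_q$ is the graph Laplacian with weights $q_{ij}/(\theta_i-\theta_j)^2$. The first term is exact, and the second is explicit up to universal constants.

The first term comes from the Gaussian model, where we solve the designer's side of the game exactly (Theorem 4.1). The optimal allocation compares all pairs, including pairs of losers. Team matches and other linear contrasts cannot improve on it. After scaling by the Fisher information, the same expression gives $T$ to within $O(n)$ for a general class of comparison models (Theorem 4.2).

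The second term shows that items far from the cut can be dismissed very cheaply by comparing them with each other. If consecutive utilities differ by at least one, then $T(\theta)=\Theta(\log n)$. This contradicts a linear lower bound stated by Saha and Gopalan (2020). It also shows that knowing the link function can save a factor of order $n/\log^2 n$.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results on the oracle problem. Sections 5 and 6 give two algorithms and their guarantees, and Section 7 works out examples. Proofs are in the appendices.

## 2 Related Work

### 2.1 Top-$k$ Identification from Pairwise Comparisons

The closest work is Goldberger and Rudi (2026), whose formulation and reduction to boundary pairs we use. Explicit bounds come from elimination methods. Under strong stochastic transitivity and a stochastic triangle inequality, Ren et al. (2020) bound the coefficient of $\log(1/\delta)$ by a sum of inverse squared gaps. These gaps are differences of probabilities, so the sum is at least $n$. Their lower bound assumes utilities in $[0,1]$. Chen et al. (2018) allow arbitrary multinomial logit utilities. Their bounds are tight up to polylogarithmic factors but do not track $\delta$.

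Saha and Gopalan (2020) give instance-dependent bounds for the best item under the Plackett–Luce model. Heckel et al. (2019) prove that parametric assumptions save at most logarithmic factors when win probabilities are bounded away from $0$ and $1$. We return to both results in Section 7. Davidson et al. (2014) save comparisons when errors are promised to decay with rank distance. Our strategies receive no such promise, and the cost of certifying distances is part of $\Lambda$.

### 2.2 Pure Exploration and Optimal Design

For the best of independent arms, the oracle allocation is described by scalar balance equations (Glynn and Juneja, 2004; Garivier and Kaufmann, 2016). In structured problems it is usually learned numerically (Degenne et al., 2019; Wang et al., 2021). The recent proofs of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026) settle the order of best-arm identification at finite $\delta$, for independent arms.

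The link between paired designs and electrical networks is classical. Ghosh et al. (2008) minimize total effective resistance, and Röttger et al. (2022) use Laplacians for $D$-optimal Bradley–Terry designs. Bechhofer and Tamhane (1981) study designs against a control in which the treatments also meet each other. Theorem 4.1 combines two known facts. Linear design criteria under a trace constraint are minimized by a matrix square root (see Pukelsheim, 1993). Fractional powers of a Laplacian are again Laplacians (see Riascos and Mateos, 2014). We prove both in the form we need.

## 3 Model and Lower Bound

### 3.1 Pairwise Comparison Model

The utilities $\theta\in\mathbb R^n$ are unrestricted. Write $x_{ab}=\mathbf e_a-\mathbf e_b$ and $\eta_{ab}=\theta_a-\theta_b$. Comparing $a$ with $b$ returns an independent outcome with density $\exp\{\eta_{ab}y-A(\eta_{ab})\}$ with respect to a fixed measure.

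**Assumption 1.** $A$ is finite on $\mathbb R$, $A''$ is even, and $0<A''\le I:=A''(0)$.

The *Gaussian model* has $A(\eta)=\eta^2/2$ and $I=1$. The *Bradley–Terry model* has $A'(\eta)=\sigma(\eta):=1/(1+e^{-\eta})$ and $I=1/4$.

The KL divergence between outcome laws is $d(\eta,\eta')=\int_\eta^{\eta'}(\eta'-s)A''(s)\,ds$. This formula gives three facts.

- **(D1)** $d(-\eta,-\eta')=d(\eta,\eta')\le I(\eta-\eta')^2/2$.
- **(D2)** $d(\eta,\cdot)$ is convex, vanishes at $\eta$, and has derivative $A'(\cdot)-A'(\eta)$. For Bradley–Terry it is therefore $1$-Lipschitz.
- **(D3)** $d(\eta,\eta')\ge d(\zeta,\zeta')$ whenever $\eta\ge\zeta\ge\zeta'\ge\eta'$.

### 3.2 Fixed-Confidence Top-$k$ Identification

A strategy chooses pairs adaptively, stops at a time $\tau$, and returns $k$ items, where $1\le k<n$. It is *$\delta$-correct* if, for every $\theta$ with a unique top-$k$ set, it stops almost surely and errs with probability at most $\delta$.

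In the analysis we label the items so that $\theta_1\ge\dots\ge\theta_k>\theta_{k+1}\ge\dots\ge\theta_n$. The *boundary pairs* are $B=\{(i,j):i\le k<j\}$, and the *spacings* are $g_l=\theta_l-\theta_{l+1}$. The *gap* of item $a$ is $\Delta_a=\theta_a-\theta_{k+1}$ if $a\le k$, and $\Delta_a=\theta_k-\theta_a$ otherwise. Every pair satisfies $|\eta_{ab}|\le\Delta_a+\Delta_b$. Every boundary pair $e$ containing $a$ satisfies $\eta_e\ge\Delta_a$.

### 3.3 Information-Theoretic Lower Bound

Let $\mathrm{Alt}(\theta)$ be the set of $\theta'\in\mathbb R^n$ with $\theta'_j\ge\theta'_i$ for some $(i,j)\in B$. A *budget* $W$ assigns a nonnegative weight to each unordered pair. Write $|W|$ for its total weight, $\deg(a)=\sum_bW_{ab}$, and
$$D_W(\theta\|\theta')=\sum_{a<b}W_{ab}\,d(\theta_a-\theta_b,\theta'_a-\theta'_b).$$
Call $W$ *feasible* if $D_W(\theta\|\theta')\ge1$ for all $\theta'\in\mathrm{Alt}(\theta)$. Define
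$$T(\theta)=\min\{|W|:W\text{ is feasible}\}.$$

**Theorem 3.1** (Kaufmann et al., 2016; Garivier and Kaufmann, 2016). *Let $\delta<1/2$ and $\mathrm{kl}_\delta=(1-2\delta)\log\frac{1-\delta}{\delta}$. For a $\delta$-correct strategy with $\mathbb E_\theta\tau<\infty$, the expected comparison counts divided by $\mathrm{kl}_\delta$ form a feasible budget. Hence $\mathbb E_\theta\tau\ge T(\theta)\,\mathrm{kl}_\delta$.*

Goldberger and Rudi restrict the parameters to centered vectors of sup norm at most $R$, and write $\Gamma^*(\theta)$ for the value of their game.

**Lemma 3.2.** *$T$ is finite and continuous at every $\theta$ with a unique top-$k$ set. If $\theta$ is centered and $R\ge3\|\theta\|_\infty$, then $T(\theta)=1/\Gamma^*(\theta)$.*

## 4 Structure of the Oracle Problem

### 4.1 Gaussian Comparisons

The Laplacian of a budget is $L(W)=\sum_{a<b}W_{ab}x_{ab}x_{ab}^\top$. Let $\mathcal J$ be the set of positive semidefinite matrices with kernel $\operatorname{span}(\mathbf 1)$. For $J\in\mathcal J$, put $\mathcal R_e(J)=x_e^\top J^+x_e$, where $J^+$ is the pseudoinverse. When $J$ is a Laplacian, this is the effective resistance across $e$.

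By Cauchy–Schwarz, $(x_e^\top u)^2\le\mathcal R_e(J)\,u^\top Ju$, with equality at $u=J^+x_e$. Also, the vectors $x_e$ with $e\in B$ span $\mathbf 1^\perp$. So in the Gaussian model, $W$ is feasible exactly when $J=L(W)$ satisfies
$$J\in\mathcal J,\qquad \mathcal R_e(J)\le\eta_e^2/2\quad\text{for all }e\in B.\tag{1}$$
For a probability vector $q$ on $B$, let $Q_q=\sum_{e\in B}q_e\eta_e^{-2}x_ex_e^\top$, and define
$$G(\theta)=\max_q\big(\operatorname{tr}Q_q^{1/2}\big)^2.\tag{2}$$

**Theorem 4.1** (Square-root law). *In the Gaussian model, $T(\theta)=G(\theta)$. Moreover:*

*(a) The optimal budget $W^*$ is unique and gives every pair positive weight.*

*(b) A feasible $W$ is optimal if and only if $L(W)^2=L(\lambda)$ for some $\lambda\ge0$ supported on the boundary pairs at which (1) is an equality.*

*(c) Suppose a strategy may, in each round, choose any $z\perp\mathbf 1$ with $\|z\|_2^2\le2$ and observe $N(z^\top\theta,1)$. If it is $\delta$-correct with $\delta<1/2$, then still $\mathbb E_\theta\tau\ge G(\theta)\,\mathrm{kl}_\delta$.*

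Part (b) is a matrix analogue of the balance equation $w_1^2=\sum_{j>1}w_j^2$ for Gaussian arms. For two items $a,b$ on the same side of the cut, it gives
$$\big(\deg(a)+\deg(b)\big)W^*_{ab}=\sum_{c\ne a,b}W^*_{ac}W^*_{cb}.$$
Part (c) covers, after normalization, score differences between equal-sized teams whose players have independent performance noise. Such matches never improve on one-on-one matches.

The proof uses only that $B$ is a connected graph. It therefore also applies to full ranking, where $B$ is a path.

### 4.2 General Comparison Models

**Theorem 4.2.** *Under Assumption 1 there is a constant $C_A$, depending only on $A$, such that for all $n$, $k$ and $\theta$,*
$$G(\theta)/I\ \le\ T(\theta)\ \le\ G(\theta)/I+C_A\,n.$$

With $H=\sum_a\Delta_a^{-2}$ we have $H\le G\le2H$ (Lemma A.2). So whenever $H\gg n$, the model affects the leading term only through $I$.

### 4.3 Bradley–Terry Comparisons

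For the Bradley–Terry model we determine the order of the remainder on every instance. Let $r_a$ be the rank of item $a$ counted from the cut. Let $\Delta_a(t)$ be its gap after each spacing is capped at $t$. Explicitly,
$$\begin{aligned}r_a&=k+1-a,&\Delta_a(t)&=\textstyle\sum_{l=a}^{k}\min(g_l,t)&&(a\le k),\\ r_a&=a-k,&\Delta_a(t)&=\textstyle\sum_{l=k}^{a-1}\min(g_l,t)&&(a>k).\end{aligned}$$
Define
$$\phi_a=\min_{t\ge1}\Big\{\frac{e^t}{r_a}+\frac1{1+\Delta_a(t)}\Big\},\qquad\Lambda(\theta)=\sum_{a=1}^n\phi_a.\tag{3}$$
Since $e/r_a\le\phi_a\le e+1$, we have $\log n\le\Lambda(\theta)\le4n$.

**Theorem 4.3** (Main result). *There are universal constants $c,C>0$ such that, in the Bradley–Terry model, for all $n$, $k$ and $\theta\in\mathbb R^n$ with a unique top-$k$ set,*
$$4G(\theta)+c\,\Lambda(\theta)\ \le\ T(\theta)\ \le\ 4G(\theta)+C\,\Lambda(\theta).$$

To interpret (3), consider an item $j$ far below the cut. One comparison with item $k$ gives at most $\log2$ units of evidence against a tie between them. A comparison with an item $v$ of about $j$'s own strength is more useful. If $j$ really belonged at the cut it would almost never lose to $v$, so each loss gives evidence proportional to the distance from $v$ to the cut.

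That distance must itself be certified. This is done by a chain of comparisons, shared by about $r_j$ items. Certifying spacings up to size $t$ costs about $e^t$, because upsets are that rare. The two terms in $\phi_j$ are the item's share of the chain and the cost of its own comparisons. The lower bound says that no allocation improves on this scheme by more than a constant factor.

## 5 Algorithms

### 5.1 Computing the Square-Root Design

Start from the uniform distribution $q^1$ on $B$. For $s=1,\dots,N$, set
$$J_s=Q_{q^s}^{1/2},\qquad\rho_{s,e}=\frac{\mathcal R_e(J_s)}{\eta_e^2\operatorname{tr}J_s},\qquad q^{s+1}_e=q^s_e\,\rho_{s,e}.$$
Define $w_s$ by $L(w_s)=2J_s/\operatorname{tr}J_s$, and return $\bar w=N^{-1}\sum_sw_s$. Each step takes one eigendecomposition, and there is no learning rate.

Multiplicative updates of this kind go back to Silvey et al. (1978). Denisov et al. (2022) use a closely related one for matrix factorization. Our analysis uses the telescoping argument of Cohen et al. (2019).

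### 5.2 Sampling and Stopping

The next procedure shows that $T(\theta)$ can be attained without a bound on the utilities. It combines the explore-then-verify scheme of Karnin (2016) with a split likelihood ratio (Wasserman et al., 2020).

**Algorithm 1.** For attempts $s=1,2,\dots$, put $\ell=\log(1/\delta)+s$ and $\varepsilon=\ell^{-1/12}$.

1. Compare every other item $\lceil\sqrt\ell\rceil$ times with a fixed reference item. Apply $(A')^{-1}$ to the sample means to obtain $\hat\theta$, with the reference item at $0$. Go to the next attempt if $\hat\theta$ is undefined, has a tie at the cut, or has $T(\hat\theta)>\ell$.
2. Let $W$ be an optimal budget for $\hat\theta$ with $\varepsilon$ added to every pair. Compare each pair $N_{ab}=\lceil(1+\varepsilon)\ell W_{ab}\rceil$ more times.
3. Using only the data from step 2 of this attempt, check whether the log-likelihood of $\hat\theta$ exceeds that of every $\theta'\in\mathrm{Alt}(\hat\theta)$ by at least $\ell$. If so, stop and return the top $k$ items of $\hat\theta$.

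## 6 Theoretical Guarantees

**Proposition 6.1.** *The design $\bar w$ has total weight one, and $|B|^{1/N}G(\theta)\,\bar w$ is feasible in the Gaussian model. Thus $O(\epsilon^{-1}\log n)$ steps give a design within a factor $1+\epsilon$ of optimal, for every $\theta$ and $\epsilon\in(0,1)$.*

**Theorem 6.2.** *Under Assumption 1, Algorithm 1 is $\delta$-correct on $\mathbb R^n$. For every $\theta$ with a unique top-$k$ set,*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}=T(\theta).$$

The formulas of Section 4 therefore give the optimal coefficient of $\log(1/\delta)$ among strategies that are correct on all instances.

## 7 Illustrations

**Two levels.** Let the top $k$ items share one utility and the others lie $\Delta$ below. The function $\operatorname{tr}Q_q^{1/2}$ is concave in $q$, so by symmetry the uniform $q$ is optimal. The Laplacian spectrum of the complete bipartite graph gives
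$$G=\frac{\big(\sqrt n+(n-k-1)\sqrt k+(k-1)\sqrt{n-k}\big)^2}{k(n-k)\Delta^2}.$$
For $k=1$ this is asymptotic to $n/\Delta^2$. A Gaussian design that only compares the leader with challengers costs $2(n-1)/\Delta^2$, so it loses a factor approaching two.

**Random utilities.** Draw the utilities independently and uniformly from a fixed interval. Then $g_k=O_P(1/n)$ and $G\ge2/g_k^2$. In the Bradley–Terry model, therefore, $T=4G\,(1+O_P(1/n))$.

**Equally spaced utilities.** If every spacing equals $g\le1$, then $\phi_a=e/r_a+1/(1+gr_a)$. If every spacing is at least $1$, then $\phi_a\le(e+1)/r_a$ and $H\le\pi^2/3$. Summing over the items gives the following.

**Corollary 7.1.** *Consider the Bradley–Terry model with any $k$. If all spacings equal $g\le1$, then $T=4G+\Theta\big(g^{-1}\log(1+gn)\big)$ and $G=\Theta(g^{-2})$. If all spacings are at least $1$, then $T=\Theta(\log n)$.*

The winner-feedback lower bound of Saha and Gopalan (2020, Section 4.1 of the arXiv version) is stated for every instance. For pairs it includes the term $\Omega(n\log(1/\delta))$. By Corollary 7.1 and Theorem 6.2, this term cannot hold with a universal constant. The bound $\Omega(n)$, without the factor $\log(1/\delta)$, is unaffected.

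**More items can help.** Take the Bradley–Terry model with $k=1$, one item at $0$ and $n-1$ items at $-n$. Then $\phi_a=\Theta(1/\log(1+r_a))$, so $T=\Theta(n/\log n)$. Now add items at $-1,\dots,-(n-1)$. This makes $\Delta_a(1)\ge r_a/2$ for all $a$, and $T$ falls to $\Theta(\log n)$.

**The value of knowing the link.** Suppose a strategy must be $\delta$-correct for every link $\epsilon+(1-2\epsilon)\sigma$ with $0\le\epsilon\le1/4$. All these models satisfy the assumptions of Ren et al. (2020). On any Bradley–Terry instance, such a strategy has $\mathbb E_\theta\tau\ge\mathrm{kl}_\delta\,n/(4\log 8n)$.

To see this, let $W$ be its expected counts divided by $\mathrm{kl}_\delta$. We may assume $|W|\le n$. Change $\epsilon$ from $0$ to $1/(8n)$ and move one item $a$ across the cut. Pairs not containing $a$ have divergence at most $-\log(1-2\epsilon)\le4\epsilon$. The other pairs have divergence at most $\log(1/\epsilon)$. The change of measure behind Theorem 3.1 gives $1\le\frac12+\deg(a)\log 8n$, and we sum over $a$.

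By Corollary 7.1, knowing the link can therefore save a factor $\Omega(n/\log^2n)$. The conclusion of Heckel et al. (2019) does not extend to unbounded utilities, even when the competing strategy may assume transitivity.

## 8 Conclusions

The cost of top-$k$ identification has two parts. Items near the cut are governed by the square root of a Laplacian, in the same way for all the models considered here. Under Bradley–Terry, distant items are governed by how much of their distance from the cut can be certified cheaply.

Our lower bounds hold for every $\delta<1/2$, and the formulas for $T$ are uniform over instances. The convergence in Theorem 6.2 is only for each fixed instance, so we do not determine the optimal cost at moderate $\delta$. We have not optimized the constants in Theorem 4.3.

## Impact Statement

This work is theoretical. The savings on distant items rely on the tails of the logistic link, and Section 7 shows that rare random votes can remove most of them.

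## Notation

We write $\Pi$ for the orthogonal projector onto $\mathbf 1^\perp$, and $\eta'_{ab}=\theta'_a-\theta'_b$. The *core at level $M$* is $\mathcal C_M=\{a:\Delta_a\le M\}$. If nonempty, it contains $k$ and $k+1$, so it is itself an instance with the same cut and the same gaps $\Delta_a$. Let $G_M$ be the value (2) of this instance, with $G_M=0$ if the core is empty. Restricting $q$ in (2) to core pairs shows that $G_M\le G$.

## A Proofs of Lemma 3.2 and Theorem 4.1

### A.1 Proof of Lemma 3.2

Let $\theta+u\in\mathrm{Alt}(\theta)$, so that $u_j-u_i\ge\eta_{ij}$ for some $(i,j)\in B$. Shift $u$ to make $u_i=0$, and clip every coordinate to $[0,\eta_{ij}]$. The result is still an alternative. Each difference $u_a-u_b$ has moved toward zero without changing sign, so $D_W$ has not increased, by (D2). Hence
$$\frac1{T(\theta)}=\max_{|w|=1}\ \min_{(i,j)\in B}\ \min_{v\in[0,1]^n,\ v_i=0,\ v_j=1}D_w(\theta\|\theta+\eta_{ij}v).$$
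Taking $w$ uniform shows that the right side is positive. Near $\theta$ it is a max–min of a continuous function over fixed compact sets, so it is continuous. If $\theta$ is centered, these alternatives have sup norm at most $3\|\theta\|_\infty$ after centering. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *If $\lambda\ge0$ and $L(\lambda)\in\mathcal J$, then $L(\lambda)^{1/2}=L(W)$ for a budget $W$ whose weights are all positive.*

*Proof.* Write $L(\lambda)=\beta(\mathrm{Id}-P)$, where $\beta$ is its largest diagonal entry. Then $P$ is symmetric, stochastic and irreducible. On $[-1,1]$ we have $\sqrt{1-x}=1-\sum_{s\ge1}\gamma_sx^s$, with $\gamma_s>0$ and $\sum_s\gamma_s=1$. So $L(\lambda)^{1/2}=\sqrt\beta\,(\mathrm{Id}-\sum_s\gamma_sP^s)$. This matrix has zero row sums and negative off-diagonal entries. ∎

*Proof of the theorem.* For $\lambda\in\mathbb R_+^B$, define
$$f(\lambda)=2\operatorname{tr}L(\lambda)^{1/2}-\tfrac12\sum_{e\in B}\lambda_e\eta_e^2.$$
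Since $\operatorname{tr}L(\lambda)^{1/2}\le\sqrt{2n|\lambda|}$, the continuous function $f$ has a maximizer. Substituting $\lambda_e=sq_e/\eta_e^2$ gives $f=2\sqrt s\operatorname{tr}Q_q^{1/2}-s/2$. Maximizing over $s\ge0$ and $q$ shows that $\max f=2G$.

Let $\lambda$ be a maximizer. We claim that $L(\lambda)\in\mathcal J$. If not, some $x_e$ with $e\in B$ lies outside its range. For $0<s\le1$, the matrix $L(\lambda)+sx_ex_e^\top$ dominates both $L(\lambda)$ and $s(L(\lambda)+x_ex_e^\top)$, and the latter has larger rank than $L(\lambda)$. So adding $s$ to $\lambda_e$ decreases no eigenvalue and raises a zero eigenvalue to $\Omega(s)$. This increases $f$ by $\Omega(\sqrt s)-O(s)$, a contradiction.

Put $J=L(\lambda)^{1/2}$. By the claim, $f$ is differentiable at $\lambda$, with $\partial f/\partial\lambda_e=\mathcal R_e(J)-\eta_e^2/2$. Thus $J$ satisfies (1), with equality wherever $\lambda_e>0$. It follows that
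$$\tfrac12\sum_e\lambda_e\eta_e^2=\operatorname{tr}(J^2J^+)=\operatorname{tr}J,\tag{4}$$
so $\operatorname{tr}J=f(\lambda)=2G$. For any $J'$ satisfying (1), equation (4) gives
$$\operatorname{tr}J\ \ge\ \sum_e\lambda_e\mathcal R_e(J')=\operatorname{tr}(JJ'^+J)=2\operatorname{tr}J-\operatorname{tr}J'+\operatorname{tr}\big((J-J')J'^+(J-J')\big).$$
Therefore $\operatorname{tr}J'\ge\operatorname{tr}J$, with equality only for $J'=J$.

By Lemma A.1, $J=L(W^*)$ for a budget with positive weights. Since $\operatorname{tr}L(W)=2|W|$, this proves $T=G$, part (a), and necessity in (b). The last two displays use only the conditions in (b), which proves sufficiency.

For (c), assume $\mathbb E_\theta\tau<\infty$ and let $J'=\mathbb E_\theta\sum_{t\le\tau}z_tz_t^\top/\mathrm{kl}_\delta$. The change of measure behind Theorem 3.1 gives $u^\top J'u/2\ge1$ whenever $\theta+u\in\mathrm{Alt}(\theta)$. So $J'$ satisfies (1), and $2\,\mathbb E_\theta\tau/\mathrm{kl}_\delta\ge\operatorname{tr}J'\ge2G$. ∎

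### A.3 Properties of the Optimal Design

**Lemma A.2.** *Let $J$ and $\lambda$ be as above, and put $\xi_a=\sum_{e\ni a}\lambda_e\eta_e^4$. For $e$ with $\lambda_e>0$, put $p_e=\lambda_e\eta_e^2/4$ and $u^e=2J^+x_e/\eta_e$. Then:*

*(a) $H\le G\le2H$.*

*(b) If $u^\top Ju\le2$, then $|u_a-u_b|\le\Delta_a+\Delta_b$ for all $a,b$.*

*(c) $\sum_{e\ni a}\lambda_e\le2J_{aa}^2$, $\ J_{aa}\Delta_a^2\le\sqrt{\xi_a}$, and $\sum_a\xi_a\le16n$.*

*(d) $\theta-u^e\in\mathrm{Alt}(\theta)$, $\ (u^e)^\top Ju^e=2$, $\ \sum_ep_e=G$, and $\sum_ep_eu^e(u^e)^\top=\Pi$.*

*Proof.* (a) Moving item $a$ alone by $\Delta_a$ gives an alternative. So $J_{aa}\ge2/\Delta_a^2$, and $G\ge H$. In the other direction, Cauchy–Schwarz gives
$$\operatorname{tr}Q_q^{1/2}\le\sum_a\sqrt{(Q_q)_{aa}}\le\Big(H\sum_a\Delta_a^2(Q_q)_{aa}\Big)^{1/2}\le\sqrt{2H}.$$

(b) For $(i,j)\in B$, (1) gives $|u_i-u_j|\le\eta_{ij}\le\Delta_i+\Delta_j$. For two top items, use the triangle inequality through item $k+1$. For two bottom items, use it through item $k$.

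(c) We have
$$\sum_{e\ni a}\lambda_e=(J^2)_{aa}=J_{aa}^2+\sum_b(W^*_{ab})^2\in[J_{aa}^2,\,2J_{aa}^2].$$
Together with $\eta_e\ge\Delta_a$, this gives the first two claims. On the support of $\lambda$ we have $\eta_e^2=2\mathcal R_e(J)$, so
$$\sum_a\xi_a=8\sum_e\lambda_e(x_e^\top J^+x_e)^2\le16\sum_e\lambda_e\|J^+x_e\|_2^2=16\operatorname{tr}\Pi\le16n.$$

(d) The equality $\mathcal R_e(J)=\eta_e^2/2$ gives $x_e^\top u^e=\eta_e$ and $(u^e)^\top Ju^e=2$. Equation (4) gives $\sum_ep_e=G$. Finally, $\sum_ep_eu^e(u^e)^\top=J^+L(\lambda)J^+=\Pi$. ∎

## B Proofs of Theorem 4.2 and the Upper Bound in Theorem 4.3

**Outline.** Lemma B.1 handles boundary pairs with $\eta_{ij}\le1$ by slightly enlarging the Gaussian design. The remaining pairs are handled at constant cost per item in general, and at total cost $O(\Lambda)$ for Bradley–Terry. Adding weight never decreases $D_W$, so the budgets from the different steps can be summed.

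### B.1 Items Near the Cut

**Lemma B.1.** *There is a budget of total weight at most $G/I+C_A|\mathcal C_1|$ such that $D_W(\theta\|\theta')\ge1$ whenever $\theta'_j\ge\theta'_i$ for some $(i,j)\in B$ with $\eta_{ij}\le1$.*

*Proof.* Such pairs lie in $\mathcal C_1$. Assume it is nonempty, and let $W^*$, $J$ and $\xi$ refer to this sub-instance. Since $A''$ is smooth, even and positive, there is a $K$ with $I/A''(s)\le1+Ks^2$ for $|s|\le4$. On core pairs, set
$$W_{ab}=W^*_{ab}\,\big(1+4K(\Delta_a+\Delta_b)^2\big)/I.$$
By Lemma A.2(c) and Cauchy–Schwarz,
$$\sum_{a<b}W^*_{ab}(\Delta_a+\Delta_b)^2\le2\sum_aJ_{aa}\Delta_a^2\le2\sum_a\sqrt{\xi_a}\le8|\mathcal C_1|.$$
Hence $|W|\le(G_1+32K|\mathcal C_1|)/I$.

Let $\theta'$ be as in the statement, and let $u$ be the restriction of $\theta'-\theta$ to the core. Gaussian feasibility gives $u^\top Ju\ge2$. Scaling $u$ down does not increase $D_W$, so assume $u^\top Ju=2$. By Lemma A.2(b), every $s$ between $\eta_{ab}$ and $\eta_{ab}+u_a-u_b$ satisfies $|s|\le2(\Delta_a+\Delta_b)\le4$. Thus $W_{ab}A''(s)\ge W^*_{ab}$ on that interval, and $D_W\ge u^\top Ju/2=1$. ∎

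### B.2 Proof of Theorem 4.2

If $W$ is feasible, then $IW$ is feasible in the Gaussian model, by (D1). This gives the lower bound.

For the upper bound, write $\mu'=(\theta'_k+\theta'_{k+1})/2$. Say that $W$ *secures* an item $j>k$ if $D_W(\theta\|\theta')<1$ implies
$$\mu'-\theta'_j>\tfrac12\min(g_k,1)+\min(\eta_{k+1,j},1)-\tfrac12.\tag{5}$$
For an item $i\le k$, the corresponding requirement is $\theta'_i-\mu'>\frac12\min(g_k,1)+\min(\eta_{ik},1)-\frac12$. If both ends of a boundary pair are secured, adding the two inequalities gives $\theta'_i-\theta'_j>\min(\eta_{ij},1)-1$. This bound is zero when $\eta_{ij}\ge1$. So a budget that secures all items, added to that of Lemma B.1, is feasible.

Let $c_0=1/\min_{0\le y\le1}d(y,y-\frac13)$. By (D3), if $a<b$, $W_{ab}\ge c_0$ and $D_W(\theta\|\theta')<1$, then
$$\eta'_{ab}>\min(\eta_{ab},1)-\tfrac13.\tag{6}$$
Put weight $c_0$ on $(k,k+1)$. This secures $k$ and $k+1$. Weight $c_0$ on $(k+1,j)$ then secures any $j>k+1$, and weight $c_0$ on $(i,k)$ secures any $i<k$. The total is less than $c_0n$. ∎

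### B.3 Distant Items in the Bradley–Terry Model

Fix $t\ge1$. A *chain* is a sequence of items $v_0<\dots<v_h$, with $h\ge1$, whose consecutive utility differences are at least $1$. Its *height* is $Y=\sum_{l=1}^hy_l$, where $y_l=\min(\eta_{v_{l-1}v_l},t)$.

**Lemma B.2.** *Put weight $32e^t/Y$ on each consecutive pair of a chain. The total weight is at most $32e^t$, and $D_W(\theta\|\theta')<1$ implies $\theta'_{v_0}-\theta'_{v_h}>Y/4$.*

*Proof.* The first claim holds because $h\le Y$. Let $1\le y\le\min(\eta,t)$. Then
$$\sigma(\eta)-\sigma(y/2)\ge\tfrac y2\,\sigma'(y)\ge e^{-t}/8.$$
The tangent to $d(\eta,\cdot)$ at $y/2$ therefore gives $d(\eta,\eta')\ge\frac18e^{-t}(y/2-\eta')_+$ for all $\eta'$. So $D_W<1$ implies $\sum_l(y_l/2-\eta'_{v_{l-1}v_l})<Y/4$, and the sum telescopes. ∎

*Proof of the upper bound in Theorem 4.3.* Every $a\in\mathcal C_1$ has $\phi_a\ge1/2$, so the budget of Lemma B.1 costs at most $4G+O(\Lambda)$. It remains to secure all items at cost $O(\Lambda)$. Put weight $c_0$ on $(k,k+1)$. By symmetry, it suffices to treat the bottom items.

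Take a bottom item $p$ whose rank $r_p$ is a power of two. Its *block* consists of the bottom items $j$ with $r_p\le r_j<2r_p$. We will secure this block at cost $O(r_p\phi_p)$. Since $\phi_j$ is nonincreasing in $j$, we have $r_p\phi_p\le2\sum_{r_p/2<r_j\le r_p}\phi_j$. The costs of all blocks then sum to $O(\Lambda)$.

Let $t$ attain the minimum defining $\phi_p$, and put $Z=\Delta_p(t)$. Then $r_p\phi_p=e^t+r_p/(1+Z)$. If $Z\le128$, use the direct pairs of Section B.2, at cost at most $c_0r_p=O(r_p\phi_p)$.

Now let $Z>128$. At cost at most $32e^t$, we find an item $v$ with $k<v\le p$ such that $D_W<1$ implies
$$\mu'-\theta'_v>Z/16-1/3.\tag{7}$$

- If $\min(g_k,t)\ge Z/2$, apply Lemma B.2 to the chain $k,k+1$ and take $v=k+1$.
- Otherwise, start at $v_0=k+1$. Let $v_l$ be the first item whose utility is at least $1$ below that of $v_{l-1}$, and continue while $v_l\le p$. Let $v$ be the last item so chosen. The capped spacings between $v_{l-1}$ and $v_l$ sum to at most $1+y_l\le2y_l$. Those between $v$ and $p$ sum to less than $1$. Hence $2Y+1>Z/2$. Lemma B.2 gives $\theta'_{k+1}-\theta'_v>(Z-2)/16$, and (6) gives $\mu'-\theta'_{k+1}>-1/6$. Adding these proves (7).

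Finally, put weight $128/Z$ on $(v,j)$ for each $j\ne v$ in the block, at cost $O(r_p/(1+Z))$. For $x\ge4$ we have $d(0,-x)=\log\cosh(x/2)\ge x/4$. Since $\eta_{vj}\ge0$, (D3) shows that $D_W<1$ forces $\theta'_v-\theta'_j>-Z/32$. With (7), every $j$ in the block has $\mu'-\theta'_j>Z/32-1/3>1$. This implies (5). ∎

## C Proof of the Lower Bound in Theorem 4.3

Fix a feasible budget $W$ in the Bradley–Terry model. Let $M=256$ if $g_k>256$, and $M=512$ otherwise. Thus either $\mathcal C_M$ is empty or $g_k\le M/2$. Put $m=|\mathcal C_M|$, and call the items outside $\mathcal C_M$ *far*. Let $F$ be the total weight of the pairs that contain a far item, so that $\sum_{a\text{ far}}\deg(a)\le2F$.

**Outline.** Lemma C.1 shows that $|W|\ge4G+c(F+m)$, using the least favorable Gaussian alternatives for the core. Lemma C.2 shows that $\Lambda\le C(F+m)$, using alternatives that shorten long spacings and then lift one item. Together they prove the lower bound. All constants in this appendix are universal.

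Moving item $a$ alone by $\Delta_a$ gives an alternative. So (D1) and (D2) yield
$$\deg(a)\ge\max(8/\Delta_a^2,\ 1/\Delta_a).\tag{8}$$

**Lemma C.1.** $|W|\ge4G+c\,(F+m)$.

*Proof. Step 1: removing the far items from $G$.* We claim that $G\le G_M+8\sum_{a\text{ far}}\Delta_a^{-2}$. If the core is empty, this follows from Lemma A.2(a).

Otherwise, start from the optimal Gaussian budget of the core. Attach each far $j>k$ to item $k+1$ with weight $2/\eta_{k+1,j}^2$. Attach each far $i\le k$ to item $k$ with weight $2/\eta_{ik}^2$. Since $g_k\le M/2$, the weight attached to a far item $a$ is at most $8/\Delta_a^2$. Resistances add in series, and a sum of squares of nonnegative numbers is at most the square of their sum. So (1) holds for all boundary pairs, which proves the claim.

By (8), $\Delta_a^{-2}\le\deg(a)/M$ for far $a$. Therefore
$$4G\le4G_M+64F/M\le4G_M+F/4.\tag{9}$$
If the core is empty, then $|W|=F$ and the lemma follows. From now on assume $m\ge2$, and let $J,\lambda,\xi_a,p_e,u^e$ refer to the core. Sums over $e$ run over the support of $\lambda$.

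*Step 2: a fourth-order bound.* We have $d(\eta,\eta-v)=v^2\int_0^1(1-s)\sigma'(\eta-sv)\,ds$ and $\sigma'(x)=\frac14-\frac14\tanh^2(x/2)$. The set of $s\in[0,\frac12]$ with $|\eta-sv|\ge|v|/8$ has measure at least $\frac14$. Hence there is a $c_1>0$ such that, for all $\eta$ and all $|v|\le1024$,
$$d(\eta,\eta-v)\le\frac{v^2}8-\frac{v^2}{32}\tanh^2\frac v{16}\le\frac{v^2}8-c_1v^4.\tag{10}$$

*Step 3: averaging over alternatives.* Extend each $u^e$ by zero on the far items. Then $\theta-u^e\in\mathrm{Alt}(\theta)$. By Lemma A.2(d), the sum $\sum_ep_e(u^e_a-u^e_b)^2$ equals $2$ for core pairs and is at most $1$ for all other pairs. For core pairs, Lemma A.2(b) gives $|u^e_a-u^e_b|\le2M\le1024$. Define
$$\kappa_{ab}=\sum_ep_e(u^e_a-u^e_b)^4,\qquad S=\sum_{a<b\text{ in }\mathcal C_M}W_{ab}\kappa_{ab}.$$
Use feasibility of $W$, together with (10) on core pairs and (D1) on the others:
$$G_M=\sum_ep_e\le\sum_ep_eD_W(\theta\|\theta-u^e)\le\frac{|W|-F}4+\frac F8-c_1S.$$
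Combining this with (9),
$$|W|\ge4G+F/4+4c_1S.\tag{11}$$

*Step 4: bounding $S$.* Fix distinct core items $a,b$. Since $J=J^+L(\lambda)$ and $J_{ab}\le0$,
$$J_{aa}\le x_{ab}^\top J\mathbf e_a=x_{ab}^\top J^+L(\lambda)\mathbf e_a\le\tfrac12\sum_{e\ni a}\lambda_e\eta_e|u^e_a-u^e_b|.$$
Each summand factors as $\big(\lambda_e\eta_e^2(u^e_a-u^e_b)^4\big)^{1/4}(\lambda_e\eta_e^4)^{1/8}\lambda_e^{5/8}$. Hölder's inequality and Lemma A.2(c) give
$$2J_{aa}\le(4\kappa_{ab})^{1/4}\,\xi_a^{1/8}\,(2J_{aa}^2)^{5/8}.$$
Rearranging and using Lemma A.2(c) again,
$$\kappa_{ab}\ge\frac1{\sqrt2\,J_{aa}\sqrt{\xi_a}}\ge\frac{\Delta_a^2}{\sqrt2\,\xi_a}.$$
Since $\sum_a\xi_a\le16m$, at least $m/2$ core items have $\xi_a\le32$. For each such $a$, we have $\kappa_{ab}\ge\Delta_a^2/46$ for every other core item $b$.

Let $F_a$ be the weight joining $a$ to far items. By (8), the weight joining $a$ to the core is at least $8/\Delta_a^2-F_a$. Sum over these items $a$. Each pair is counted at most twice, so
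$$S\ge(4m-M^2F)/92.$$
If $F\ge2m/M^2$, the term $F/4$ in (11) proves the lemma. Otherwise $S\ge m/46$, and (11) again proves it. ∎

**Lemma C.2.** $\Lambda\le C\,(F+m)$.

*Proof.* Core items contribute at most $(e+1)m$. By symmetry, it suffices to bound the sum of $\phi_j$ over far items $j>k$.

*Step 1: assigning weight to long spacings.* Call an index $l\ge k$ *long* if $g_l>M$. For $l<b$, let $\nu(l,b)$ be the number of long indices strictly between $l$ and $b$. Define
$$\omega_l=\sum_{b>l}\deg(b)\,e^{-\nu(l,b)}\quad\text{if $l$ is long},\qquad\omega_l=0\quad\text{otherwise}.$$
Every item below a long spacing is far. For fixed $b$, the values $\nu(l,b)$ at long indices $l<b$ are distinct nonnegative integers. Therefore $\sum_l\omega_l\le2\sum_{b\text{ far}}\deg(b)\le4F$. For $j>k$, put
$$\alpha_j=2\Big(\frac1{r_j}\sum_{l=k}^{j-1}\sqrt{\omega_l}\Big)^2,\qquad z_j=\deg(j)+\alpha_j.$$
Hardy's inequality states that $\sum_r\big(\frac1r\sum_{l\le r}a_l\big)^2\le4\sum_la_l^2$. It gives $\sum_j\alpha_j\le32F$, and hence
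$$\sum_{j>k,\ j\text{ far}}z_j\le34F.\tag{12}$$
It remains to prove $\phi_j\le Cz_j$. Fix $j$, and write $r=r_j$ and $z=z_j>0$.

*Step 2: shortening the long spacings.* Let $t\ge M$. Let $h$ be the number of long indices in $\{k,\dots,j-1\}$, so that $h\le\Delta_j(t)$. For each of them, replace $g_l$ by $\min(g_l,t_l)$, where
$$t_l=t+\sqrt{2h\omega_le^{-t}}.$$
Leave the other spacings unchanged, and let $\theta''$ be a vector with the resulting spacings.

A pair $a<b$ is affected only if some shortened index $l$ satisfies $a\le l<b$. In that case its new difference $\eta''$ satisfies $t_l+\nu(l,b)\le\eta''\le\eta_{ab}$. By (D2) and $1-\sigma(x)\le e^{-x}$,
$$d(\eta_{ab},\eta'')=\int_{\eta''}^{\eta_{ab}}\big(\sigma(\eta_{ab})-\sigma(x)\big)\,dx\le e^{-\eta''}\le e^{-t_l-\nu(l,b)}.$$
Therefore $D_W(\theta\|\theta'')\le\sum_l\omega_le^{-t_l}$, where the sum is over the $h$ long indices. Since $ye^{-\sqrt y}\le1$ for $y\ge0$, each term is at most $1/(2h)$. So $D_W(\theta\|\theta'')\le1/2$, which also holds trivially if $h=0$.

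*Step 3: lifting item $j$.* Raise $\theta''_j$ to $\theta''_k$. The result is an alternative. Since $d(\eta,\cdot)$ is $1$-Lipschitz, feasibility gives $1\le\frac12+\deg(j)(\theta''_k-\theta''_j)$. Also,
$$\theta''_k-\theta''_j\le\Delta_j(t)+\sum_l(t_l-t)=\Delta_j(t)+r\sqrt{\alpha_jhe^{-t}}.$$
Put $x=z\Delta_j(t)$. Using $\deg(j)\le z$, $\alpha_j\le z$ and $h\le\Delta_j(t)$, we obtain
$$\tfrac12\le x+rz\,e^{-t/2}\sqrt x.$$

*Step 4: choosing the cap.* Take $t=M+2\log(1+rz)$. Then $\frac12\le x+\sqrt x$, so $x\ge1/8$. Let $t'=1+\log(1+rz)$. Since $t\le Mt'$,
$$\Delta_j(t')\ge\frac{\Delta_j(t)}M\ge\frac1{8Mz}.$$
On the other hand, $\Delta_j(t')\le rt'\le r(1+rz)$. Thus $rz(1+rz)\ge1/(8M)$, which forces $rz\ge1/(16M)$. Evaluating (3) at $t'$ gives
$$\phi_j\le\frac{e(1+rz)}r+8Mz\le(16eM+e+8M)\,z.$$
Together with (12), this proves the lemma and completes the proof of Theorem 4.3. ∎

## D Proofs for Section 6

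### D.1 Proof of Proposition 6.1

We have $\sum_eq^s_e\mathcal R_e(J_s)/\eta_e^2=\operatorname{tr}(J_s^2J_s^+)=\operatorname{tr}J_s$. By induction, each $q^s$ is a positive probability vector. By Lemma A.1, each $w_s$ is a budget of total weight one.

For $e\in B$, let $\gamma_e(w)$ be the least Gaussian divergence $D_w(\theta\|\theta')$ over all $\theta'$ with $x_e^\top\theta'\le0$. It is an infimum of linear functions of $w$, so it is concave. Moreover,
$$\gamma_e(w_s)=\frac{\eta_e^2}{2\mathcal R_e(L(w_s))}=\frac1{(\operatorname{tr}J_s)^2\rho_{s,e}}\ge\frac1{G\rho_{s,e}}.$$
The product $\prod_{s\le N}\rho_{s,e}=q_e^{N+1}/q_e^1$ is at most $|B|$. Concavity and the AM–GM inequality give $\gamma_e(\bar w)\ge|B|^{-1/N}/G$ for every $e\in B$. ∎

### D.2 Proof of Theorem 6.2

*Risk bound.* Condition on everything before step 2 of an attempt. If the top-$k$ set of $\hat\theta$ is wrong, then $\theta\in\mathrm{Alt}(\hat\theta)$. Stopping then requires the likelihood ratio of $\hat\theta$ to $\theta$ to reach $e^\ell$. This ratio has mean one, so that event has probability at most $e^{-\ell}$. The total error probability is at most $\delta\sum_{s\ge1}e^{-s}<\delta$.

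*Stopping.* In the rest of the proof, constants may depend on $n$, $\theta$ and $A$. Call an attempt *good* if all its sample means are within $\ell^{-1/5}$ of their expectations. Each mean averages at least $\sqrt\ell$ outcomes, and the outcomes are sub-Gaussian because $A''\le I$. So an attempt fails to be good with probability at most $2n^2\exp(-\ell^{1/10}/(2I))$.

Consider a good attempt with $\ell$ large. Up to a common shift, $\hat\theta=\theta+O(\ell^{-1/5})$. By Lemma 3.2, $T(\hat\theta)=T(\theta)+o(1)$. The attempt therefore reaches step 3 and uses $(T(\theta)+o(1))\ell$ comparisons.

Let $\bar Y_{ab}$ be the sample means from step 2, and put $\hat\eta_{ab}=\hat\theta_a-\hat\theta_b$ and $v_{ab}=u_a-u_b$. The log-likelihood ratio of $\hat\theta$ to $\hat\theta+u$ is
$$\Psi(u)=\sum_{a<b}N_{ab}\Big[d(\hat\eta_{ab},\hat\eta_{ab}+v_{ab})-v_{ab}\big(\bar Y_{ab}-A'(\hat\eta_{ab})\big)\Big].$$
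Suppose $D_W(\hat\theta\|\hat\theta+u)=1$. Every weight is at least $\varepsilon$, and $d(\eta,\cdot)$ grows at least linearly, uniformly for $\eta$ in a compact set. Hence $|v_{ab}|=O(1/\varepsilon)$. Since $\varepsilon^2=\ell^{-1/6}$, for large $\ell$ we have
$$\Psi(u)\ge(1+\varepsilon)\ell-O(\ell^{4/5}/\varepsilon)\ge\ell.$$
By feasibility of $W$, every alternative has the form $\hat\theta+\beta u$ with such a $u$ and with $\beta\ge1$. The function $\Psi$ is convex and $\Psi(0)=0$, so $\Psi(\beta u)\ge\beta\Psi(u)\ge\ell$. Thus every good attempt with large $\ell$ stops. In particular, $\tau<\infty$ almost surely for every $\delta$.

*Expected cost.* Let $\ell_s=\log(1/\delta)+s$. Every attempt uses $O(\ell_s^2)$ comparisons, because of the check $T(\hat\theta)\le\ell$. For small $\delta$, attempt $s+1$ occurs only if attempt $s$ was not good. Hence
$$\mathbb E_\theta\tau\le\big(T(\theta)+o(1)\big)\ell_1+\sum_{s\ge1}O(\ell_s^2)\,e^{-\ell_s^{1/10}/(2I)}=\big(T(\theta)+o(1)\big)\log(1/\delta).$$
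Theorem 3.1 gives the matching lower bound. ∎
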